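\documentclass[a4paper]{article}

\usepackage[USenglish]{babel}
\usepackage{lmodern,fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\dsbp}{$\mathsf{DSBP}$}
\newcommand{\bns}{\mathcal{B}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Z}{\mathbb{Z}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{An EPTAS with Exponent Linear in $1/\eps$ for the Dual of\\ Splittable Bin Packing with Cardinality Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the dual of splittable bin packing with cardinality constraint, $n$ items may be cut into parts and must be packed into $m$ bins, each holding parts of at most $k$ items. The objective is to minimize the maximum bin size. Jaykrishnan and Levin gave an EPTAS for this problem whose time bound is doubly exponential in $1/\eps$. We give a deterministic $(1+\eps)$-approximation algorithm that uses $2^{O(1/\eps)}+O(n+m)$ arithmetic operations, where $k$ is part of the input and the hidden constants are absolute. By a known lower bound for makespan scheduling, the exponent cannot be reduced to $O((1/\eps)^{1-\delta})$ for any $\delta>0$ unless the Exponential Time Hypothesis fails.
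\end{abstract}

\section{Introduction}

Splittable bin packing with cardinality constraint models the allocation of memory to processors when each memory bank has only a few ports. The input contains a set $T$ of $n$ items, a size $S_t\geq 0$ for each $t\in T$, and a positive integer $k$. A \emph{packing} cuts each item into one or more parts of non-negative size and places each part in a bin. It is \emph{feasible} if no bin receives parts of more than $k$ items. As in \cite{JL}, an item of size zero also occupies a position. Parts of the same item in the same bin are regarded as one part. An item is \emph{split} if it has parts in several bins, and \emph{whole} otherwise. The \emph{size of a bin} is the total size of its parts.

In the primal problem the bin size is bounded and the number of bins is minimized. We study the dual problem, denoted by \dsbp. Here the input also contains a set $\bns$ of $m$ bins, and we seek a feasible packing into these bins that minimizes the maximum bin size. The optimal value is denoted by $\opt$.

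A \emph{polynomial time approximation scheme} (PTAS) returns, for every fixed $\eps>0$, a solution of cost at most $(1+\eps)\opt$ in polynomial time. It is an \emph{efficient} scheme (EPTAS) if its running time is at most $f(1/\eps)$ times a fixed polynomial in the input length. The subject of this paper is the growth of $f$ for \dsbp.

\paragraph{Literature review.}
Chung et al.\ \cite{CGMV} introduced the primal problem for $k=2$ and proved that it is strongly NP-hard. Epstein and van Stee \cite{ES} extended the hardness to every fixed $k\geq3$. Epstein, Levin, and van Stee \cite{ELS} gave an EPTAS for the primal problem with $k=o(n)$ and a PTAS for \dsbp\ with constant $k$. Damaschke \cite{Dam} studied balanced divisions, mainly for $k\leq 2$. Jansen, Lassota, and Maack \cite{JLM} considered splittable class constrained scheduling, which is \dsbp\ once each class is viewed as an item. Their PTAS handles arbitrary $k$, and its time bound contains the factor $n^{O(\eps^{-4}\log(1/\eps))}$.

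The work closest to ours is the EPTAS of Jaykrishnan and Levin \cite{JL} for \dsbp\ with arbitrary $k$. It solves a mixed integer program with $2^{O(\eps^{-2}\log(1/\eps))}$ integer variables by an algorithm for fixed dimension. The resulting bound on $f$ is doubly exponential.

\paragraph{Related problems.}
If $n=km$, then no item can be split. Thus, after padding with items of size zero, \dsbp\ contains makespan minimization on identical machines with at most $k$ jobs per machine, for which Chen et al.\ \cite{CJLZ} gave an EPTAS. Taking $k$ to be the number of jobs gives the classical problem $P\|C_{\max}$. For that problem, a sequence of improvements \cite{JKV,JR,BDJR} led to the bound $2^{O((1/\eps)\log(1/\eps))}+O(n)$ of Jansen \cite{Jan}. Chen, Jansen, and Zhang \cite[Theorem~1]{CJZ} proved that for no $\delta>0$ does $P\|C_{\max}$ have a scheme with running time $2^{O((1/\eps)^{1-\delta})}+n^{O(1)}$, unless the Exponential Time Hypothesis (ETH) fails. The padding has polynomial size, so this lower bound also holds for \dsbp.

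\paragraph{Our result.}
We give a deterministic scheme for \dsbp\ that uses
\[
2^{O(1/\eps)}+O(n+m)
\]
arithmetic operations, for arbitrary $k$ and arbitrary item sizes (Theorem~\ref{thm:main}). This replaces the doubly exponential dependence of \cite{JL} by an exponent that is linear in $1/\eps$. The exponent is also smaller than that of \cite{Jan}, where there is neither splitting nor a cardinality constraint. Under ETH the power of $1/\eps$ in the exponent is optimal. We do not rule out an exponent of $o(1/\eps)$.

\paragraph{Notation.}
We write $[a]=\{1,\ldots,a\}$, $x^+=\max\{x,0\}$, and $W=\sum_{t\in T}S_t$. Logarithms are binary. Let $\eps\in(0,1]$, and let $N$ be the least power of two with $N\geq128/\eps$. Arithmetic operations, comparisons, $\lfloor\cdot\rfloor$, $\lfloor\log(\cdot)\rfloor$, and array accesses have unit cost. We assume that $n\leq km$, since otherwise no packing is feasible, and we exclude the trivial case $W=0$.

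\paragraph{Paper outline.}
Section~\ref{sec:input} scales the guessed bin size to $N$, so that an additive error of $O(1)$ per bin is affordable. Section~\ref{sec:nice} shows that some optimal packing has at most two split items in each bin. Section~\ref{sec:ip} describes such packings by an integer program. This program may have order $N\log N$ rows, which is too many for a general purpose algorithm to reach our bound. However, only $O(N)$ of them are ordinary equations. Every other row either selects a way to cut a large item, or is an inequality that we may violate slightly. Section~\ref{sec:solve} solves programs of this form with $2^{O(N)}$ states at each level of a dynamic program. Section~\ref{sec:convert} turns the solution into a packing.

Several ingredients come from earlier work. The separation into patterns and configurations, and the cutting of very large items, follow \cite{JL}. Variables that merge two objects into one appear in \cite{BDJR,Jan}. Prescribing only the number of items from each narrow size class, and repairing the loads by swaps, is due to Buchem et al.\ \cite{BRVW}. Our dynamic program extends the discrepancy based halving method of Jansen and Rohwedder \cite{JR}, and it halves the selecting rows in a predetermined way, in the spirit of \cite{JKPT}. Jansen \cite{Jan} also stores only some of the rows in each state, choosing them by job size. We choose them by the magnitude of their right-hand sides.

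\section{Structuring the input}\label{sec:input}

\subsection{Normalizing the cardinality bound}
Lemma~\ref{lem:chain} below, whose proof does not use this section, shows that any $(k-1)m+1$ items can be packed into $m$ bins of equal size. Let $k'$ be the least positive integer with $n\leq(k'-1)m+1$. If $k\geq k'$, we replace $k$ by $k'$ and add fewer than $m$ items of size zero to obtain exactly $(k'-1)m+1$ items. The optimal value is $W/m$ both before and after this change. Hence we may assume that
\begin{equation}\label{eq:normal}
(k-1)m+1\leq n\leq km .
\end{equation}

\subsection{Rounding step}
Let $\xi=W/(Nkm)$. For each item $t$, compute $a=\max\{1,\lceil S_t/\xi\rceil\}$, round $a$ up to a multiple $a'$ of $\max\{1,2^{\lfloor\log a\rfloor}/N\}$, and replace $S_t$ by $a'\xi$. Denote the new instance by $I'$, its total size by $W'$, and its optimal value by $\opt'$. Shrinking the parts turns a packing of $I'$ into a packing of the original instance.

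\begin{lemma}\label{lem:round}
The instance $I'$ has $\tau=O(N\log(Nkm))$ distinct sizes, all positive, and $\opt'\leq(1+1/N)^2\opt$.
\end{lemma}
\begin{proof}
We have $a\leq Nkm$, and each value of $\lfloor\log a\rfloor$ gives at most $N+1$ values of $a'$. In an optimal packing, adding at most $\xi$ to one part of each item increases a bin by at most $k\xi\leq\opt/N$. The passage from $a$ to $a'$ multiplies each size by at most $1+1/N$.
\end{proof}

We group the items by size in time $O(n+\tau)$. Until the final packing is written, the algorithm uses only the distinct sizes and their multiplicities.

\subsection{Guessing the optimal bin size}
We try the values $Z=(1+1/N)^iW'/m$ for $i=0,1,\ldots$, up to the first one that is at least $W'$. There are $O(N\log(2m))$ guesses, and one of them lies in $[\opt',(1+1/N)\opt']$. For a fixed guess we multiply all sizes by $N/Z$. From now on, $S_t$ denotes the scaled size in $I'$. The guessed bin size is then $N$, and $\sum_tS_t\leq Nm$.

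\subsection{Classification of items}
An item is \emph{small} if its size is at most $N$, and \emph{large} otherwise.

\paragraph{Small items.}
For $c\in\{0,\ldots,N-1\}$, \emph{class} $c$ is the set $T_c$ of items with size in $(c,c+1]$, and $n_c=|T_c|$. Define
\[
K_0=4N,\quad \delta_0=1/k,\qquad\text{and}\qquad K_c=\lceil N/c\rceil,\quad \delta_c=1/K_c\quad\text{for }c\geq1 .
\]
The \emph{level} of $t\in T_c$ is the positive integer $\ell_t=\lceil(S_t-c)/\delta_c\rceil$. Thus $S_t\leq c+\ell_t\delta_c<S_t+\delta_c$. Levels are at most $K_c$ in a class $c\geq1$, and at most $k$ in class $0$. Since $2\leq K_c\leq2N/c$ for $c\geq1$, we have
\begin{equation}\label{eq:sumK}
\sum_{c=0}^{N-1}K_c^{2/3}=O(N).
\end{equation}

\paragraph{Large items.}
Each large item is represented by one or more \emph{demands}. If $S_t<N^2$, it has one demand of size $S_t$. Otherwise, it has $q=\lceil S_t/N^2\rceil$ demands, each of size $S_t/q-N$. In the latter case $S_t/q\in(N^2/2,N^2]$, so all demands lie in $(N,N^2)$.

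A demand in $[2^jN,2^{j+1}N)$ has \emph{order} $j$, where $0\leq j<\log N$, and we round it down to a multiple of $2^j$. This leaves $N$ possible sizes of each order. The demands of an item $t$ sum to at least $(1-3/N)S_t$. Since each demand is at least $N$, there are at most $m$ demands in total. Let $r_d$ be the number of demands of size $d$.

\section{Nice packing}\label{sec:nice}

A feasible packing is \emph{nice} if every bin contains parts of exactly $k$ items and at most two of these items are split. Parts of size zero are allowed. We show that restricting to nice packings loses nothing.

For $k=2$, the next lemma is the fact behind the alias method \cite{Wal}; see also \cite{Dam}. Sliding windows over the sorted items were used for the primal problem in \cite{KMRS}.

\begin{lemma}\label{lem:chain}
Let $\mu\geq1$. Any $(k-1)\mu+1$ items of total size $\mu Y$ have a nice packing into $\mu$ bins, each of size exactly $Y$.
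\end{lemma}
\begin{proof}
For $k=1$, cut the only item into $\mu$ equal parts. For $k\geq2$, we fill the bins one at a time and maintain the following invariant. When $i$ bins remain, there are $(k-1)i+1$ unfinished items, and their remaining sizes sum to $iY$. One of them is the \emph{current} item, and the others are untouched. Initially, any item is chosen as current. If $i=1$, we put everything in the last bin.

Let $i\geq2$, and let $s$ be the remaining size of the current item. Sort the other $(k-1)i$ items by non-decreasing size, and call any $k-1$ consecutive items a \emph{window}. The first window has size at most $(iY-s)/i\leq Y$. The last has size at least $(iY-s)/i\geq Y-s$. Take the first window whose size $\sigma$ is at least $Y-s$.

If $\sigma\leq Y$, pack the window together with a part of size $Y-\sigma\leq s$ of the current item. This item stays current, even if its remaining size is zero.

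If $\sigma>Y$, then there is a preceding window, and its size is less than $Y-s$. So the first $k-2$ items of our window have total size less than $Y-s$. Pack them and the remainder of the current item, and fill the bin with a part of the last item of the window. That item becomes current.

In both cases the bin has size $Y$ and holds $k$ parts, and exactly $k-1$ items are finished. The only items in the bin that can be split are the current items before and after the step.
\end{proof}

\begin{lemma}\label{lem:nice}
Under \eqref{eq:normal}, if there is a feasible packing with maximum bin size at most $Y$, then there is a nice one.
\end{lemma}
\begin{proof}
Consider the bipartite graph that joins each item to the bins containing its parts. A connected component with $\nu$ items and $\mu$ bins has $\mu\geq1$. It has at least $\nu+\mu-1$ edges and at most $k\mu$ edges. Hence the items and bins are partitioned into groups, each with $\nu\leq(k-1)\mu+1$ and with total item size at most $\mu Y$.

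If some group has $\nu\leq(k-1)\mu$ and there is another group, unite the two. Both properties are preserved. When this process stops, every group has $\nu=(k-1)\mu+1$; if only one group is left, this follows from \eqref{eq:normal}. Now apply Lemma~\ref{lem:chain} to each group.
\end{proof}

\section{The integer program}\label{sec:ip}

The program gives each bin a configuration. A configuration summarizes the whole items in the bin and reserves at most two \emph{holes} for parts of split items. The size of a hole is an integer in $[N]$. The program then collects holes into sets that can accommodate the split items.

\subsection{Tokens and patterns}
A \emph{token} of value $v$ stands for a set of holes of total size at least $v$. Although there are $N\log N$ possible demand sizes, $O(N)$ token values will suffice. For $0\leq j<\log N$, let $g_j=2^{\lfloor j/2\rfloor}$, and let $V_j$ be the set of positive multiples of $g_j$ that are within distance $3N$ of one of the numbers $N,2N,4N,\ldots,2^jN$. The set of token values is $V=\bigcup_jV_j$. We have $V_0=[4N]$ and
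\begin{equation}\label{eq:Vj}
|V_j|=O\big((j+1)2^{-j/2}N\big).
\end{equation}

Every hole is a token whose value is its size. A \emph{gluing operation} consumes one or two tokens and produces at most one token, whose value is at most the total value consumed. All values involved must be in $V$, so there are $O(N^3)$ different operations.

A \emph{pattern} for a demand size $d$ of order $j$ is a multiset of at most $j+2$ values from $V_j$ whose sum is at least $(1-6/N)d$. Let $\mathcal P_d$ be the set of these patterns. Patterns for different demand sizes are regarded as distinct. There are $N^{O(\log N)}$ patterns in total.

\begin{lemma}\label{lem:glue}
Let $t$ be a large item. Any collection of holes of total size at least $S_t$ can be transformed by gluing operations into one pattern for each demand of $t$.
\end{lemma}
\begin{proof}
Lay the holes consecutively on a line, starting at $0$. For a half-open interval $J$ that they cover, let $h(J)$ be the total size of the holes starting in $J$. Each hole has size at most $N$, so
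\begin{equation}\label{eq:interval}
|J|-N<h(J)<|J|+N .
\end{equation}
If $S_t\geq N^2$, cut $[0,S_t)$ into $q$ equal intervals, one for each demand. By \eqref{eq:interval}, the holes starting in each interval are enough for one demand. It therefore suffices to treat a single demand $d$ of order $j$ and holes of total size at least $d$. Lay these holes out from $0$ as above, and discard those that do not start in $[0,d)$.

For $l\leq j$, an \emph{$l$-block} is an interval $[a2^lN,(a+1)2^lN)\subseteq[0,d)$ with integer $a$. We glue the holes starting in a block into one token. For a $0$-block $J$ we have $0<h(J)<2N$, so its holes can be glued one by one without loss, using values in $V_0$. For an $l$-block $J$ with $l\geq1$, glue the tokens of its two halves and round the sum down to a multiple $v$ of $g_l$. The accumulated loss satisfies
\[
0\leq h(J)-v\leq\sum_{i=1}^l2^{l-i}g_i\leq2^{l+1}\leq N .
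\]
By \eqref{eq:interval}, $|v-2^lN|<2N$. Hence $v$ is positive and belongs to $V_l$.

The binary expansion of $\lfloor d/N\rfloor$ partitions $[0,d)$ into at most one $l$-block for each $l\leq j$, followed by an interval shorter than $N$. The holes starting in this last interval, if any, can be glued without loss into a token of value less than $2N$. We now have at most $j+2$ tokens. Round each of them down to a multiple of $g_j$, and discard it if the result is zero. As $g_j\leq N$, the remaining values are in $V_j$. The total loss is at most
\[
\sum_{l=0}^j2^{l+1}+(j+2)g_j\leq6\cdot2^j\leq6d/N .
\]
Since $h([0,d))\geq d$, these values form a pattern for $d$.
\end{proof}

\subsection{Configuration}
A \emph{configuration} $C$ consists of at most two holes and, for each class $c$, two integers $\nu_{Cc}\geq0$ and $\lambda_{Cc}\in\{0,\ldots,K_c\}$. The first is the number of whole items of class $c$ in the bin. The second is their average level rounded up, and it is $0$ when $\nu_{Cc}=0$. The \emph{size} of $C$ is $\sum_c\nu_{Cc}(c+\lambda_{Cc}\delta_c)$ plus the sizes of its holes. We call $C$ \emph{feasible} if
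\begin{itemize}
\item its size is at most $N+6$,
\item the number of holes plus $\sum_c\nu_{Cc}$ is at most $k$, and
\item $\nu_{C0}\geq k-2N$.
\end{itemize}
Let $\cC$ be the set of feasible configurations, and put $\gamma_C=\lceil\nu_{C0}\lambda_{C0}/k\rceil$. Since $N+6\leq2N$ and $\delta_c\leq c/N$ for $c\geq1$, every $C\in\cC$ satisfies
\begin{equation}\label{eq:conf}
\gamma_C\leq2N,\qquad\sum_{c\geq1}\nu_{Cc}/K_c\leq2,\qquad\sum_{c\geq0}\nu_{Cc}\delta_c\leq3 .
\end{equation}

\begin{lemma}\label{lem:count}
There are $2^{O(\sqrt N\log N)}$ feasible configurations.
\end{lemma}
\begin{proof}
Since $\sum_cc\,\nu_{Cc}\leq2N$, only $O(\sqrt N)$ classes occur in $C$. Each triple $(c,\nu_{Cc},\lambda_{Cc})$ with $c\geq1$ is described by $O(\log N)$ bits. The same holds for $k-\nu_{C0}$, for $\lambda_{C0}$, and for the holes.
\end{proof}

\subsection{Thresholds}
We must ensure that the average levels promised by the configurations can be realized by the actual items. As in the classical test for majorization \cite{HLP}, we compare convex functions. For an integer $\theta$, let
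\[
F_c(\theta)=\sum_{t\in T_c}(\theta-\ell_t)^+,\qquad Q_c(\theta)=F_c(\theta+1)-F_c(\theta)=|\{t\in T_c:\ell_t\leq\theta\}| .
\]
We make the comparison only at selected points. Let $p_c=\lceil\sqrt{K_c}\rceil$. A number $\theta\in\{0,\ldots,K_c\}$ is a \emph{threshold} of class $c$ if it is a multiple of $p_c$, or it equals $K_c$, or the interval $(Q_c(\theta-1),Q_c(\theta)]$ contains a power $(1+1/p_c)^a$ with integer $a\geq0$. Let $L_c$ be the set of thresholds. The square root in the next lemma is the usual saving in the polygonal approximation of convex curves \cite{Dud}.

\begin{lemma}\label{lem:thr}
The following hold for every class $c$.
\begin{enumerate}
\item[(a)] If $G$ is convex and $G(\theta)\leq F_c(\theta)$ for all $\theta\in L_c$, then $G(\theta-1)\leq F_c(\theta)$ for all $\theta\in[K_c]$.
\item[(b)] For every $z>0$, there are $O(\sqrt{K_c}\log K_c)$ thresholds $\theta$ with $z\leq F_c(\theta)\leq2z$.
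\end{enumerate}
\end{lemma}
\begin{proof}
We omit the index $c$. Let $\theta'<\theta''$ be consecutive thresholds. Then $\theta''-\theta'\leq p$, and $(Q(\theta'),Q(\theta''-1)]$ contains none of the powers above. Hence $Q(\theta''-1)\leq(1+1/p)Q(\theta')$. This also holds when $Q(\theta')=0$, because $1$ is one of the powers. The chord of $F$ between $\theta'$ and $\theta''$ has slope at most $Q(\theta''-1)$, and $G$ lies below it. So for every integer $\theta\in[\theta',\theta'']$,
\[
G(\theta)\leq F(\theta')+(\theta-\theta')(1+1/p)Q(\theta')\leq F(\theta')+(\theta-\theta'+1)Q(\theta')\leq F(\theta+1).
\]
This proves (a).

For (b), there are $O(\sqrt K)$ thresholds of the first two kinds. We have $Q(\theta-1)\leq F(\theta)\leq KQ(\theta-1)$ for $0\leq\theta\leq K$, so each threshold counted in (b) has $Q(\theta-1)\in[z/K,2z]$. Thus, for all of them except the largest, the intervals $(Q(\theta-1),Q(\theta)]$ are disjoint subsets of $[z/K,2z]$. This range contains $O(p\log K)$ powers of $1+1/p$.
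\end{proof}

\subsection{The families of decision variables}
All variables are non-negative integers.

\paragraph{Configuration counters.} The variable $y_C$ counts the bins with configuration $C\in\cC$. Let $\eta_{Cv}$ be the number of holes of size $v$ in $C$.

\paragraph{Gluing counters.} The variable $w_o$ counts the uses of the gluing operation $o$. Let $\eta_{ov}$ be the number of tokens of value $v$ that $o$ produces minus the number that it consumes.

\paragraph{Pattern counters.} The variable $z_p$ counts the demands that use the pattern $p$. Let $\eta_{pv}$ be the multiplicity of $v$ in $p$.

\paragraph{Counters of split small items.} For $c\in[N-1]$, the variable $s_c$ counts the items of class $c$ that are packed into holes. Each of them consumes a token of value $c+1$. For other indices, $s_c$ means $0$.

\paragraph{Surplus variables.} The variables $u_a$, $a\in[2N]$, turn one inequality into an equation.

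\subsection{The constraints}
The first constraints count the bins and the small items:
\begin{align}
\sum_{C}y_C&=m,\label{c:bins}\\
\sum_C(k-\nu_{C0})y_C&=km-n_0,\label{c:zero}\\
\sum_C\nu_{Cc}y_C+s_c&=n_c\qquad\forall c\in[N-1].\label{c:class}
\end{align}
Given \eqref{c:bins}, Constraint \eqref{c:zero} says that $\sum_C\nu_{C0}y_C=n_0$. We use the form above because its coefficients are at most $2N$, however large $k$ is. Next, the configurations must reserve enough space for class $0$:
\begin{equation}\label{c:vol}
\sum_C\gamma_Cy_C-\sum_{a\in[2N]}a\,u_a=\Big\lceil\sum_{t\in T_0}\ell_t/k\Big\rceil .
\end{equation}
Tokens are conserved, and every demand receives a pattern:
\begin{align}
\sum_C\eta_{Cv}y_C+\sum_o\eta_{ov}w_o-\sum_p\eta_{pv}z_p-s_{v-1}&=0&&\forall v\in V,\label{c:token}\\
\sum_{p\in\mathcal P_d}z_p&=r_d&&\text{for every demand size }d.\label{c:demand}
\end{align}
Finally, we compare the promised levels with the actual ones. Let $\rho_0=\max\{1,k-2N\}$, and let $\rho_c=1$ for $c\geq1$. We require
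\begin{equation}\label{c:soft}
\sum_C\left\lfloor\frac{\nu_{Cc}(\theta-\lambda_{Cc})^+}{\rho_c}\right\rfloor y_C\leq\left\lfloor\frac{F_c(\theta)}{\rho_c}\right\rfloor\qquad\forall c,\ \forall\theta\in L_c .
\end{equation}

An \emph{approximate solution} is a non-negative integer vector that satisfies \eqref{c:bins}--\eqref{c:demand}, and satisfies \eqref{c:soft} after its right-hand side is multiplied by $1+1/K_c$.

\begin{theorem}\label{thm:complete}
If the scaled instance has a feasible packing with maximum bin size at most $N$, then \eqref{c:bins}--\eqref{c:soft} has a non-negative integer solution whose variables sum to at most $n+7m$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:nice}, we may start with a nice packing. Move each split item of class $0$ entirely into one of the bins that contain it, and regard it as whole from now on. For every other split item, delete its parts of size zero, round its remaining parts up to integers, and declare them to be holes. A bin had at most two split items, so its size grows by at most $2$. Note that all large items are split.

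Each bin now defines a configuration $C$, and we check that it is feasible. The number of parts has not increased. The bin originally had exactly $k$ parts, of which at most two belonged to split items and at most $N$ were whole items larger than $1$. Hence $\nu_{C0}\geq k-2N$. Also $\sum_cc\,\nu_{Cc}\leq N$, which gives $\sum_c\nu_{Cc}\delta_c\leq2$. Passing to levels and rounding their averages up adds at most $2\sum_c\nu_{Cc}\delta_c\leq4$, so the size of $C$ is at most $N+6$. The bound $\lambda_{Cc}\leq K_c$ is immediate unless $c=0$ and $k>4N$. In that case it follows from $\nu_{C0}\geq k/2$ and $\nu_{C0}\lambda_{C0}/k\leq2N$.

Let $y$ count these configurations, and let $s_c$ count the split items of class $c\geq1$. Then \eqref{c:bins}--\eqref{c:class} hold. All items of class $0$ are whole, so $\sum_{t\in T_0}\ell_t/k\leq\sum_C\gamma_Cy_C\leq2Nm$. Thus \eqref{c:vol} can be satisfied with $\sum_au_a\leq m$. For a bin with configuration $C$, the quantity $\nu_{Cc}(\theta-\lambda_{Cc})^+$ is at most the sum of $(\theta-\ell_t)^+$ over its whole items of class $c$. Summing over the bins and dividing by $\rho_c$ proves \eqref{c:soft}, since its left-hand side is an integer.

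Apply Lemma~\ref{lem:glue} to the holes of each large item. The holes of a split item of class $c\geq1$ have total size at least $c+1$. Glue them one by one until the value is at least $c+1$, lower the value to $c+1$, and discard the other holes. All values in this process are less than $2N$. We obtain $w$ and $z$ satisfying \eqref{c:token} and \eqref{c:demand}.

Each operation that we used either decreases the number of tokens, or lowers the value of a token just before a pattern or a small item consumes it. There are at most $2m$ holes, so there are at most $2m$ operations of each kind. The sums of $y,u,w,z,s$ are therefore at most $m,m,4m,m,n$, respectively.
\end{proof}

\section{Solving the integer program}\label{sec:solve}

We first isolate the properties of the program that the algorithm needs. Consider a system in non-negative integer variables $x$, with an integer matrix $A$ and an integer right-hand side $\beta$. We write $A_r$ for a row and $A^j$ for a column. The rows are partitioned into \emph{exact} rows $\cE$, \emph{choice} rows $\cH$, and \emph{soft} rows $\cF$. Exact rows and choice rows require $A_rx=\beta_r$. Soft rows require $A_rx\leq\beta_r$. Choice rows and soft rows have non-negative entries and right-hand sides.

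Each row $r\in\cE\cup\cF$ has an integer \emph{scale} $M_r\geq2$. We put $\|\zeta\|=\sum_{r\in\cE\cup\cF}|\zeta_r|/M_r$, where missing coordinates count as zero. We assume the following for an integer $D\geq1$.
\begin{enumerate}
\item[(A1)] There are at most $2^D$ rows and at most $2^D$ columns, and $\|A^j\|\leq1$ for every $j$.
\item[(A2)] $\sum_{r\in\cE}\log M_r\leq D$.
\item[(A3)] Each column has at most one non-zero entry in the choice rows. If it has one, then this entry is $1$ and the column is zero in all soft rows. Moreover, $\sum_{r\in\cH}\max\{\|A^j\|:A_{rj}=1\}\leq D$.
\item[(A4)] The soft rows are partitioned into families. The rows of family $c$ have a common scale $M_{(c)}$, and for each integer $a\geq0$ at most $q_c$ of them have $\beta_r\in[2^a,2^{a+1})$. Moreover, $\sum_cq_c\log^2M_{(c)}\leq D$.
\end{enumerate}
Both $|\cH|$ and $|\cF|$ may be much larger than $D$. We use the Beck--Fiala theorem \cite{BF} in its standard form for real vectors: if every vector in a finite list has $\ell_1$-norm at most $a$, then the vectors can be given signs so that every coordinate of their signed sum has absolute value at most $2a$.

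\begin{lemma}\label{lem:solver}
Assume (A1)--(A4), and let $U$ be a positive integer. There is a deterministic algorithm with running time $2^{O(D)}\log^{O(1)}(2U+\|\beta\|_\infty)$ that either fails or returns a non-negative integer vector $x$ with
\[
\|x\|_1\leq13U,\qquad A_rx=\beta_r\quad(r\in\cE\cup\cH),\qquad A_rx\leq(1+1/M_r)\beta_r\quad(r\in\cF).
\]
It does not fail if the system has a solution $x^*$ with $\|x^*\|_1\leq U$.
\end{lemma}
\begin{proof}
If $\sum_{r\in\cH}\beta_r>U$, the algorithm fails. Delete every soft row with $\beta_r=0$, together with all columns that are positive in it. A column with a $1$ in a choice row \emph{belongs} to that row, and the other columns are \emph{free}. Let $h=\lfloor\log U\rfloor+1$, so that $U<2^h\leq2U$. We will halve a solution $h$ times, and record a soft row only at depths where its share of the right-hand side has become small.

\medskip\noindent\emph{Recorded rows and costs.}
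For a soft row $r$, let $i_r=\lfloor\log\beta_r\rfloor-\lceil\log(6M_r^2)\rceil$, which may be negative. Then
\begin{equation}\label{eq:ir}
6M_r^2\,2^{i_r}\leq\beta_r\leq24M_r^2\,2^{i_r}.
\end{equation}
By (A4), a given value of $i_r$ is shared by at most $q_c$ rows of family $c$, and by at most $D$ rows in total. The soft rows recorded at depth $i$ are $\cF_i=\{r\in\cF:i_r\leq i\}$. Define
\[
\pi_{ri}=\frac{(3/2)^{i-i_r}}{M_r^2}\quad(r\in\cF_i),\qquad\kappa_i(j)=\min\Big\{D,\ \sum_{r\in\cF_i}\pi_{ri}A_{rj}\Big\},\qquad\kappa_i(x)=\sum_j\kappa_i(j)x_j .
\]
We call $\kappa_i(j)$ the \emph{cost} of column $j$. Bounding the total cost will ensure that rows recorded for many levels contribute little to the number of states.

\medskip\noindent\emph{Halving a solution.}
Suppose that $x^*$ exists. We construct a complete binary tree of depth $h$ whose nodes are multisets of columns, written as vectors, and whose root is $x^*$. Every node $x$ at depth $i$ will satisfy
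\begin{align}
A_rx&=\lfloor\beta_r/2^i\rfloor\qquad(r\in\cH),\label{i:choice}\\
\|A_{\cE}x-\beta_{\cE}/2^i\|&\leq7D,\label{i:exact}\\
A_rx&\leq\beta_r/2^i+6M_r\qquad(r\in\cF),\label{i:soft}\\
\textstyle\sum_{j\text{ free}}x_j&\leq U/2^i+6,\label{i:count}\\
\kappa_i(x)&\leq126D.\label{i:cost}
\end{align}
At the root, only \eqref{i:cost} needs a proof. By \eqref{eq:ir},
\[
\kappa_0(x^*)\leq\sum_{r\in\cF_0}\pi_{r0}\beta_r\leq24\sum_{r\in\cF_0}(3/4)^{-i_r}\leq96D .
\]

Let $x$ be a node at depth $i<h$. For each choice row with odd $\lfloor\beta_r/2^i\rfloor$, set aside one column of $x$ that belongs to it. By (A3), the sum of these columns has norm at most $D$. Within each choice row, pair up the remaining columns.

With each free column $j$ of $x$ associate the vector whose coordinates are $A_{rj}/M_r$ for $r\in\cE\cup\cF$, followed by $1$ and $\kappa_i(j)/D$. With each pair $j,j'$ associate the vector whose coordinates are $(A_{rj}-A_{rj'})/M_r$, followed by two zeros. All these vectors have $\ell_1$-norm at most $3$, and we sign them by the Beck--Fiala theorem. The sign of a free column determines which child receives it. The two columns of a pair go to different children, as determined by the sign of the pair.

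Each child $x'$ satisfies \eqref{i:choice}. It differs from half the sum of the two children by at most $3M_r$ in each row $r\in\cE\cup\cF$, by at most $3$ in the number of free columns, and by at most $3D$ in the cost $\kappa_i$. For the last claim, note that columns that are not free have cost zero. This gives \eqref{i:soft} and \eqref{i:count}. By (A2) we have $|\cE|\leq D$, so the left-hand side of \eqref{i:exact} for $x'$ is at most $(7D+D)/2+3D=7D$. Finally, $\kappa_i(x')\leq63D+3D=66D$. Hence, by \eqref{i:soft} and \eqref{eq:ir},
\[
\kappa_{i+1}(x')\leq\frac32\kappa_i(x')+\sum_{r:\,i_r=i+1}\frac{A_rx'}{M_r^2}\leq99D+27D=126D .
\]
This completes the construction. By \eqref{i:choice} and \eqref{i:count}, each leaf consists of at most six columns, all free.

\medskip\noindent\emph{The states.}
Let $\mathcal Z_i$ be the set of integer vectors $\zeta$, indexed by $\cE\cup\cF_i$, such that
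\begin{itemize}
\item $\|\zeta_{\cE}-\beta_{\cE}/2^i\|\leq7D$,
\item $\zeta_r\leq\beta_r/2^i+6M_r$ for all $r\in\cF_i$, and
\item $\zeta_{\cF_i}$ is the sum of at most $126$ columns, restricted to $\cF_i$, and a non-negative integer vector $\omega$ with $\sum_{r\in\cF_i}\pi_{ri}\omega_r\leq126D$.
\end{itemize}
For every node $x$ at depth $i$, the restriction of $Ax$ to $\cE\cup\cF_i$ lies in $\mathcal Z_i$. Indeed, by \eqref{i:cost}, at most $126$ of its columns have cost $D$, and the others sum to a suitable $\omega$.

We claim that $|\mathcal Z_i|=2^{O(D)}$. By (A2), the number of choices for $\zeta_{\cE}$ is at most
\[
e^{7D}\prod_{r\in\cE}\ \sum_{a\in\Z}e^{-|a-\beta_r/2^i|/M_r}\leq e^{7D}\prod_{r\in\cE}4M_r=2^{O(D)}.
\]
By (A1), there are $2^{O(D)}$ choices of at most $126$ columns. The number of choices for $\omega$ is at most
\[
e^{126D}\prod_{r\in\cF_i}\ \sum_{a\geq0}e^{-\pi_{ri}a}=e^{126D}\prod_{r\in\cF_i}\frac1{1-e^{-\pi_{ri}}} .
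\]
A family $c$ with scale $M=M_{(c)}$ contributes at most
\[
q_c\sum_{a\geq0}\log\frac1{1-\exp(-(3/2)^a/M^2)}
\]
to the logarithm of the last product. In this sum, the $O(\log M)$ terms with $(3/2)^a\leq M^2$ are each at most $\log(2M^2)$, and the other terms sum to $O(1)$. The contribution is thus $O(q_c\log^2M)$, and (A4) proves the claim. The possible vectors $\zeta_{\cE}$ and $\omega$ can be listed coordinate by coordinate, so $\mathcal Z_i$ can be constructed within the stated time.

\medskip\noindent\emph{The dynamic program.}
Let $\mathcal O_i$ be the set of sums, restricted to $\cE$, of one column from each choice row with odd $\lfloor\beta_r/2^i\rfloor$. All partial sums have norm at most $D$. As in the count above, there are $2^{O(D)}$ such vectors, so we can compute $\mathcal O_i$ by adding one choice row at a time. We extend its vectors by zeros on the soft rows.

Let $\mathcal R_h$ consist of the vectors in $\mathcal Z_h$ that are restrictions of sums of at most six free columns. For $i=h-1,\ldots,0$, let $\mathcal R_i$ consist of the vectors in $\mathcal Z_i$ that are restrictions of $\zeta'+\zeta''+o$, with $\zeta',\zeta''\in\mathcal R_{i+1}$ and $o\in\mathcal O_i$. With every vector we store one multiset of columns that produces it, obtained by adding the multisets stored with the summands. If some $\zeta\in\mathcal R_0$ has $\zeta_{\cE}=\beta_{\cE}$ and $\zeta_r\leq\beta_r$ for all $r\in\cF_0$, we return its multiset $x$. Otherwise, the algorithm fails. Each of the $h+1$ levels handles $2^{O(D)}$ combinations, which gives the time bound. If $x^*$ exists, induction from the leaves shows that each node at depth $i$ gives a vector in $\mathcal R_i$, so the algorithm does not fail.

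\medskip\noindent\emph{The returned vector.}
The exact rows hold by the acceptance test, and the choice rows hold by the binary expansion of $\beta_r$. There are at most $6\cdot2^h\leq12U$ free columns in $x$, and at most $U$ others. Consider a soft row $r$. If $i_r\leq0$, it was checked in the acceptance test. If $i_r>h$, then $A_rx\leq6\cdot2^hM_r\leq\beta_r$ by (A1) and \eqref{eq:ir}. Otherwise, $x$ is the sum of $2^{i_r}$ multisets stored with vectors of $\mathcal R_{i_r}$, and of columns that are zero in row $r$. Hence
\[
A_rx\leq\beta_r+6M_r2^{i_r}\leq(1+1/M_r)\beta_r . \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:solve}
For a fixed guess, in time $2^{O(N)}\log^{O(1)}(n+m)$ we can either find an approximate solution whose variables sum to $O(n+m)$, or conclude that every feasible packing of the scaled instance has a bin of size larger than $N$.
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:solver} with $U=n+7m$. The exact rows are \eqref{c:bins}--\eqref{c:token}, the choice rows are \eqref{c:demand}, and the soft rows are \eqref{c:soft}, with one family for each class. For $v\in V$, let $j(v)$ be the largest $j$ with $v\in V_j$. The following table defines the scales and bounds the contribution of each type of row to the norm of a configuration column.
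\[
\begin{array}{l|cccccc}
\text{rows}&\eqref{c:bins}&\eqref{c:zero}&\eqref{c:class}&\eqref{c:vol}&\eqref{c:token}&\eqref{c:soft}\\\hline
\text{scale}&9&18N&9K_c&18N&9(j(v)+2)^3&9K_c^3\\
\text{contribution}&1/9&1/9&2/9&1/9&1/9&3/9
\end{array}
\]
The first five bounds follow from the definition of a feasible configuration and \eqref{eq:conf}. For the last one, the column of $C$ has at most $K_c$ non-zero entries in family $c$, each at most $\nu_{Cc}K_c/\rho_c$. They contribute at most $\nu_{Cc}/(9\rho_cK_c)$. These terms sum to at most $2/9$ over $c\geq1$. The term for $c=0$ is at most $1/9$, because $k/\rho_0\leq2N+1$.

The column of a pattern for a demand of order $j$ has norm at most $(j+2)^{-2}$, since it contains at most $j+2$ values, all from $V_j$. The columns of $w_o$, $s_c$, and $u_a$ have norm at most $1$ by inspection. Together with Lemma~\ref{lem:count}, this gives (A1) with $D=O(N)$.

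By \eqref{eq:sumK} and \eqref{eq:Vj}, the sum in (A2) is at most
\[
O(\log N)+\sum_{c\geq1}\log(9K_c)+\sum_j|V_j|\log\big(9(j+2)^3\big)=O(N).
\]
There are $N$ demand sizes of each order, so the sum in (A3) is at most $\sum_jN/(j+2)^2=O(N)$.

The right-hand side of \eqref{c:soft} lies in $[2^a,2^{a+1})$ exactly when $F_c(\theta)\in[2^a\rho_c,2^{a+1}\rho_c)$. Hence Lemma~\ref{lem:thr}(b) gives $q_c=O(\sqrt{K_c}\log K_c)$. The sum in (A4) is then $O(\sum_c\sqrt{K_c}\log^3K_c)$, which is $O(N)$ by \eqref{eq:sumK}.

Thus Lemma~\ref{lem:solver} applies with $D=O(N)$. The program can be built from the $\tau$ sizes and their multiplicities within the stated time. A returned vector is an approximate solution, since $9K_c^3\geq K_c$. If the algorithm fails, the conclusion follows from Theorem~\ref{thm:complete}.
\end{proof}

\section{Converting the solution into the output of the scheme}\label{sec:convert}

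Fix an approximate solution, and give each configuration $C$ to $y_C$ bins. For a bin $b$ with configuration $C$, we write $\nu_{bc},\lambda_{bc},\gamma_b$ for $\nu_{Cc},\lambda_{Cc},\gamma_C$. Define the \emph{allowances}
\[
a_{b0}=\gamma_b+3\nu_{b0}\delta_0,\qquad a_{bc}=\nu_{bc}\big(c+(\lambda_{bc}+3)\delta_c\big)\quad(c\geq1),\qquad a_b=\sum_ca_{bc}.
\]
By \eqref{eq:conf}, the sum of $a_b$ and the sizes of the holes of $b$ is at most $(N+6)+1+9=N+16$. We first show that the allowances absorb the violation of \eqref{c:soft}.

\begin{lemma}\label{lem:prefix}
For every class $c$ and every set $B$ of bins, the $\sum_{b\in B}\nu_{bc}$ smallest items of $T_c$ have total size at most $\sum_{b\in B}a_{bc}$.
\end{lemma}
\begin{proof}
Let $G_i(\theta)=\sum_{b\in\bns}\nu_{bc}(\theta-\lambda_{bc}-i)^+$. Every non-zero $\nu_{bc}$ is at least $\rho_c$, so
\[
\rho_c\left\lfloor\nu_{bc}(\theta-\lambda_{bc})^+/\rho_c\right\rfloor\geq\nu_{bc}(\theta-\lambda_{bc}-1)^+ .
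\]
Hence $G_1\leq(1+1/K_c)F_c$ on $L_c$. Since $(x-1)^+\leq(1-1/K_c)x^+$ for $x\leq K_c$, we get $G_2\leq(1-1/K_c)G_1\leq F_c$ on $L_c$. The function $G_2$ is convex, so Lemma~\ref{lem:thr}(a) gives $G_3(\theta)=G_2(\theta-1)\leq F_c(\theta)$ for all $\theta\in[K_c]$.

Let $X$ be the set of items in the statement. We may assume that it is non-empty. Let $\theta$ be the largest level in $X$, so that all items of $T_c\setminus X$ have level at least $\theta$. If $\theta\leq K_c$, then
\[
\sum_{t\in X}(\theta-\ell_t)=F_c(\theta)\geq G_3(\theta)\geq\sum_{b\in B}\nu_{bc}(\theta-\lambda_{bc}-3).
\]
Therefore $\sum_{t\in X}\ell_t\leq\sum_{b\in B}\nu_{bc}(\lambda_{bc}+3)$. The claim follows from $S_t\leq c+\ell_t\delta_c$ and, for $c=0$, from $\nu_{b0}\lambda_{b0}\delta_0\leq\gamma_b$.

If $\theta>K_c$, then $c=0$ and $k\geq\theta>4N$. So $\nu_{b0}\geq k/2$ for every bin. By \eqref{c:bins} and \eqref{c:zero}, the set $T_0\setminus X$ has $\sum_{b\notin B}\nu_{b0}$ items, all of level larger than $4N$. Thus
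\[
\sum_{t\in T_0\setminus X}\ell_t/k\geq2N\,|\bns\setminus B|\geq\sum_{b\notin B}\gamma_b .
\]
Constraint \eqref{c:vol} gives $\sum_{t\in T_0}\ell_t/k\leq\sum_{b\in\bns}\gamma_b$. Subtracting, we get $\sum_{t\in X}S_t\leq\sum_{b\in B}\gamma_b$.
\end{proof}

The next lemma is the one-sided case of the rounding procedure of Buchem et al.\ \cite[Section~3]{BRVW}. We include their argument in the form that we need. The error is $1$ per bin, regardless of the number of classes.

\begin{lemma}[\cite{BRVW}]\label{lem:swap}
Suppose that $n'$ small items are assigned fractionally to $m'$ bins so that each bin $b$ receives an integer number of items from every class and has load at most $a'_b$. In time polynomial in $n'+m'$, we can assign the items integrally so that these numbers are preserved and each bin $b$ has load at most $a'_b+1$.
\end{lemma}
\begin{proof}
Start with any integral assignment with the prescribed numbers. A bin is \emph{overloaded} if its load exceeds $a'_b+1$. Draw an arc $b\to b'$ if $b$ holds an item that is strictly larger than an item of the same class in $b'$. Let $\operatorname{dist}(b)$ be the distance of $b$ from the set of overloaded bins.

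Suppose that some bin is overloaded. The bins at finite distance hold the smallest items of every class, so their total load is at most their total fractional load. Thus one of them, say $b'$, has load at most $a'_{b'}$. Let $b\to b'$ be the last arc of a shortest path to $b'$, witnessed by items $t$ in $b$ and $t'$ in $b'$, and swap $t$ and $t'$. Since $0<S_t-S_{t'}<1$, no bin becomes overloaded.

No distance decreases. To see this, put $i=\operatorname{dist}(b)$ and use the distances before the swap. An item of this class that is larger than $t$ is also larger than $t'$, so it lies at distance at least $i$. An item of this class that is smaller than $t'$ is also smaller than $t$, so it lies at distance at most $i+1$. Hence, after $t$ moves to distance $i+1$ and $t'$ moves to distance $i$, every arc still increases the old distance by at most one.

Rank the items from $1$ to $n'$ by non-decreasing size. The sum over all items of the rank times $\min\{m',\operatorname{dist}(\text{bin of the item})\}$ increases with every swap and is at most $(n')^2m'$. So the process ends after polynomially many swaps.
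\end{proof}

Reserve the $s_c$ largest items of each class $c$ for the holes, and call the other small items \emph{retained}. Class $c$ has exactly $\sum_b\nu_{bc}$ retained items. To keep the running time linear, we apply Lemma~\ref{lem:swap} to only a few of them.

\begin{lemma}\label{lem:whole}
In time $2^{O(N)}\log^{O(1)}(n+m)+O(n+m)$, we can assign the retained items, without splitting, so that each bin $b$ receives exactly $\nu_{bc}$ items of each class $c$ and has load at most $a_b+2$.
\end{lemma}
\begin{proof}
We first show that there is a fractional assignment with these numbers and with loads at most $a_b$. Otherwise, by separation, there are non-negative weights on the bins such that every assignment with these numbers has weighted load larger than the weighted sum of the allowances. Order the bins by non-increasing weight, and hand out the items of each class along this order, smallest first. By Lemma~\ref{lem:prefix}, every prefix of the bins has total load at most its total allowance. The weight vector is a non-negative combination of the indicator vectors of the prefixes, which is a contradiction.

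Average this assignment over the bins with the same configuration $C$, and denote their common allowance by $a_C$. The content of such a bin is described by a vector $f^C$ whose coordinate $f^C_\sigma$ is the number of items of size $\sigma$. This vector lies in the polytope
\[
P_C=\Big\{f\geq0:\ \sum_{\sigma\in(c,c+1]}f_\sigma=\nu_{Cc}\ \ \forall c,\quad\sum_\sigma\sigma f_\sigma\leq a_C\Big\},
\]
and $\sum_Cy_Cf^C$ is the multiplicity vector of the retained items. We find such vectors, for the configurations with $y_C>0$, by a linear program with at most $\tau|\cC|$ variables.

At a vertex of $P_C$, the number of positive coordinates exceeds the number of classes with $\nu_{Cc}>0$ by at most one. So all coordinates are integers, except possibly two in one class, whose sum is an integer. Rounding one of the two up and the other down, in both ways, writes the vertex as a convex combination of two non-negative integer vectors. Both have the prescribed class sums and load at most $a_C+1$. By the constructive form of Carath\'eodory's theorem, we can therefore write $f^C=\sum_i\alpha_i\phi^i$ as a convex combination of at most $2\tau+2$ such integer vectors.

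For each $i$, give the content $\phi^i$ to $\lfloor\alpha_iy_C\rfloor$ bins with configuration $C$. At most $2\tau+2$ bins with this configuration remain, and they share the rest of $y_Cf^C$ equally. The content of each of them is a convex combination of the $\phi^i$, so it has the prescribed class sums and load at most $a_C+1$. Fix the integer part of each coordinate of these contents. At most $\tau(2\tau+2)|\cC|$ items are still unassigned. The fractional parts assign them as required by Lemma~\ref{lem:swap}, which completes the assignment and adds at most $1$ to each load bound.

The computations on the vectors and the application of Lemma~\ref{lem:swap} take time polynomial in $N$, $\tau$, $|\cC|$, and $\log(n+m)$. If each content is stored as a list of its non-zero coordinates, distributing the actual items takes additional time $O(n+m)$.
\end{proof}

\begin{theorem}\label{thm:convert}
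Given an approximate solution whose variables sum to $O(n+m)$, we can construct a feasible packing of the scaled instance with maximum bin size at most $N+54$ in time $2^{O(N)}\log^{O(1)}(n+m)+O(n+m)$.
\end{theorem}
\begin{proof}
Pack the retained items by Lemma~\ref{lem:whole}. Together with its holes, each bin now has size at most $N+18$.

Assign a pattern to each demand according to \eqref{c:demand}, and create $w_o$ copies of each gluing operation $o$. By \eqref{c:token}, for every value $v$ we can match the tokens produced by holes and operations with the tokens consumed by operations, patterns, and reserved small items. Direct an arc from each producer to its consumer.

Consider a token that is consumed by a pattern or a reserved item, and trace the arcs backwards from it. Every hole and every operation has at most one outgoing arc. Therefore we never enter a cycle, and we obtain a tree whose leaves are holes. Different such tokens give disjoint trees. An operation never increases the total value, so the holes in a tree have total size at least the value of its token.

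In this way the unpacked items receive disjoint sets of holes. A reserved item of class $c$ receives total size at least $c+1$. A large item $t$ receives total size at least $(1-6/N)(1-3/N)S_t\geq(1-9/N)S_t$. Multiply the size of every hole by $1+18/N$. As $(1+18/N)(1-9/N)\geq1$, each of these items can now be cut to fit its holes. A bin has at most two holes, each originally of size at most $N$, so it grows by at most $36$.

Each hole is used by at most one item. Hence the feasibility of the configurations implies the cardinality constraint. There are $O(n+m)$ tokens, so the matching and the traversal of the trees fit within the time bound.
\end{proof}

It remains to combine the steps.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, given $\eps\in(0,1]$ and a feasible instance of \dsbp\ with $n$ items, $m$ bins, and an arbitrary cardinality bound $k$, returns a feasible packing with maximum bin size at most $(1+\eps)\opt$ using $2^{O(1/\eps)}+O(n+m)$ arithmetic operations.
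\end{theorem}
\begin{proof}
Normalize and round the instance as in Section~\ref{sec:input}. Apply Theorem~\ref{thm:solve} to the guesses in increasing order, and stop at the first guess $Z$ for which an approximate solution is found. Every guess that is at least $\opt'$ succeeds, so $Z\leq(1+1/N)\opt'$. Apply Theorem~\ref{thm:convert} to this guess only. Then undo the scaling and the rounding, and delete the added items. By Lemma~\ref{lem:round} and the choice of $N$, the maximum bin size is at most
\[
(1+54/N)(1+1/N)^3\opt\leq e^{57/N}\opt\leq(1+\eps)\opt .
\]
There are $O(N\log(2m))$ guesses, so the total time is $2^{O(N)}\log^{O(1)}(n+m)+O(n+m)$. Applying $ab\leq a^2+b^2$ to the first term bounds this by $2^{O(1/\eps)}+O(n+m)$.
\end{proof}

\end{document}
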